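# A Sharp Computational Threshold for Noisy q-ary Compressive Sensing, from Partite Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $q$-ary compressive sensing of $s$-sparse signals in $\mathbb R^d$ with equal nonzero entries, where $s=d^{\theta+o(1)}$ and $0<\theta<1$. Each symbol is kept with probability $p\ge d^{-o(1)}$ and is otherwise replaced at random. If $\beta$ is the mean score of a kept symbol, the linear decoder of Mroueh and Rosasco succeeds just above $m_{\rm lin}=2s\log(d/s)/(p\beta)^2$ measurements.

Assuming the partite planted clique conjecture, we prove that with $(1-\epsilon)m_{\rm lin}$ measurements no polynomial-time decoder finds even a vector correlated with the signal. This holds when $p\beta^2\to0$, in two settings:

- Gaussian noise of variance $\sigma^2\gg\sqrt{\log d}$ before quantization, with $q,\sigma\le d^{o(1)}$;
- a softmax sensor with a polynomially large alphabet.

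If also $\beta^2\gg\log(e/p)$, the statistical threshold is only $p\,m_{\rm lin}$. In the Gaussian setting the computational threshold extends to general quantizers, under a covariance condition.

## 1 Introduction

Compressive sensing makes two promises: few measurements determine a sparse signal, and a fast algorithm finds it. With a Gaussian matrix, the standard fast algorithms use a constant times $s\log(d/s)$ measurements, while exhaustive search can need far fewer. In sparse linear regression this gap is believed to be inherent, but the evidence concerns restricted methods, such as local search [12] and low-degree polynomials [1].

Ruling out all efficient algorithms calls for a reduction from another problem. Reductions from planted clique [3–7, 15] typically locate a threshold up to polylogarithmic or larger factors, and here the whole gap may be of that size. The reductions from lattice problems in [13] concern non-isotropic matrices, or regimes in which the signal is not identifiable.

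The same question arises for quantized measurements. In $1$-bit compressive sensing one observes the signs of Gaussian linear forms, and Plan and Vershynin [17] showed that maximizing a linear function recovers the signal. Mroueh and Rosasco [16] replaced the sign by the index of the largest of $q$ linear forms. For the corresponding linear decoder they gave a squared error of order $w(K)/\sqrt{m\log q}$, where $w(K)$ is the mean width of the signal set. They also treated Gaussian noise before quantization, and symbols that are kept with probability $p>1/2$.

For scalar quantizers, later work has analyzed the bit-depth tradeoff of linear decoders [18] and the order of the optimal error [8, 9]. For halfspaces with label noise, statistical query lower bounds indicate a computational gap [10].

In this paper we ask whether the linear decoder can be improved. In the noisy regimes specified below, exhaustive search improves on it by the unbounded factor $1/p$. Yet *no polynomial-time decoder improves on it by any constant factor*, unless the partite planted clique conjecture fails. To our knowledge, this is the first reduction from a planted clique assumption that determines the leading constant of a computational threshold in compressive sensing with an i.i.d. Gaussian matrix.

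## 2 Limits of q-ary Compressive Sensing

Section 2.1 defines the model. Section 2.2 gives the recovery guarantees, Section 2.3 gives the matching computational lower bounds, and Section 2.4 explains the reduction. Complete proofs are in Sections 3 and 4.

### 2.1 Sensing and Recovery

All limits are as $d\to\infty$, and "w.h.p." means with probability $1-o(1)$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. We fix $\theta,\epsilon\in(0,1)$ and set
$$s=d^{\theta+o(1)},\qquad \ell=\log(d/s),\qquad K=\{\mathbf 1_S/\sqrt s:\ S\subset[d],\ |S|=s\}.$$
The signal $x$ is uniform on $K$ and independent of the matrices and the noise. A decoder sees the matrices and the symbols, and returns a vector $\hat x$ in the unit ball. Algorithms are randomized and know the model parameters. As usual for reductions to Gaussian problems, they may use real arithmetic and sample from explicit one-dimensional densities.

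Let $c_0,\dots,c_{q-1}\in\mathbb R^{q-1}$ be the simplex code, that is, unit vectors with pairwise inner products $-1/(q-1)$. Put $\lambda=\mathbb E\max_j\langle c_j,g\rangle$ for a standard Gaussian vector $g$. Then $\lambda$ is bounded away from zero, and $\lambda^2\sim2\log q$ as $q\to\infty$.

**Definition 1 (Noisy q-ary Sensing).** Let $W_1,\dots,W_m$ be independent $(q-1)\times d$ standard Gaussian matrices, and let
$$\tilde y_i=\arg\max_j\{\langle c_j,W_ix\rangle+e_{ij}\},$$
with i.i.d. noise $e_{ij}$. Independently for each $i$, the symbol $y_i$ equals $\tilde y_i$ with probability $p$ and is otherwise drawn uniformly. We assume $p\ge d^{-o(1)}$.

**Definition 2 (Noise before Quantization).** We consider two models, each with a gain $\beta$.

- **(G) Gaussian.** Here $e_{ij}\sim\mathcal N(0,\sigma^2)$ and $q,\sigma\le d^{o(1)}$. We put $\rho^2=1/(1+\sigma^2(1-1/q))$ and $\beta=\rho\lambda$.
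- **(S) Softmax.** Here $e_{ij}$ is Gumbel with scale $1/\beta$, so that $\tilde y_i=j$ with probability proportional to $\exp(\beta\langle c_j,W_ix\rangle)$. For a fixed $\delta\in(0,1/3)$ we assume $1\le\beta\le(1-\delta)\sqrt{2\log q}$ and $d^{2/\delta^2}\le q\le d^{O(1)}$.

Model (G) combines the two noise models of [16]. The decoder of [16] is
$$\hat x_{\rm lin}=\arg\max_{v\in K}\sum_{i=1}^m\langle c_{y_i},W_iv\rangle .$$
It selects the $s$ largest coordinates of $\sum_iW_i^\top c_{y_i}$.

**Remark 1 (Nearly Exact Maxima).** In (S) with $\beta=(1-\delta)\sqrt{2\log q}$ and $m\le sd^{o(1)}$, w.h.p. every kept symbol has a score at least $1-3\delta$ times the maximum (Section 3.1). A lower bound for (S) therefore applies to every decoder that tolerates this small relative error in the maximum.

### 2.2 Recovery Guarantees

Define
$$m_{\rm lin}=\frac{2s\ell}{p^2\beta^2},\qquad m_{\rm stat}=\frac{2s\ell}{p\beta^2}.$$
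Both are $sd^{o(1)}$. The first theorem sets the benchmarks, and its proof uses standard arguments.

**Theorem 1.** *Consider model (G) or (S).*

*(a) If $m=\lceil(1+\epsilon)m_{\rm lin}\rceil$, then $\|\hat x_{\rm lin}-x\|\to0$ in probability.*

*(b) Suppose $\beta^2/\log(e/p)\to\infty$. If $m=\lceil(1+\epsilon)m_{\rm stat}\rceil$, an exhaustive search decoder satisfies $\|\hat x-x\|\to0$ in probability. If $m\le(1-\epsilon)m_{\rm stat}$, no decoder does.*

### 2.3 Computational Lower Bounds

We use the $k$-partite planted clique conjecture of Brennan and Bresler [4]. Take $k$ parts of $n$ vertices each. Under $H_0$, each edge is present independently with probability $1/2$. Under $H_1$, one vertex is chosen uniformly in each part, and all edges among the chosen vertices are added.

**Conjecture 1.** *If $k\to\infty$, $k=o(n)$ and $n\le k^{O(1)}$, then every polynomial-time test satisfies $\mathbb P_{H_1}(\text{accept})-\mathbb P_{H_0}(\text{accept})\to0$.*

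The condition $k=o(n)$ says that the clique size is little-o of the square root of the number of vertices. The following theorem is our main result.

**Theorem 2.** *Assume Conjecture 1. Consider model (G) with $\sigma^2/\sqrt{\log d}\to\infty$, or model (S), and suppose $p\beta^2\to0$. If $m\le(1-\epsilon)m_{\rm lin}$, then every polynomial-time decoder satisfies*
$$\langle\hat x,x\rangle\to0\quad\text{in probability.}$$

We make four comments.

First, the transition is abrupt. Just above $m_{\rm lin}$, one matrix–vector product recovers almost the whole support. Just below it, no efficient method recovers a constant fraction. This holds for every sparsity exponent $\theta\in(0,1)$.

Second, Theorems 1(b) and 2 apply together when $\log(e/p)\ll\beta^2\ll1/p$. In (G), one example is $\sigma^2=(\log d)^{0.6}$, $\log q\sim(\log d)^{0.8}$ and $p=1/\log d$. The condition forces $q\to\infty$, so this gap is not visible in the $1$-bit case of the model.

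Third, consider the setting of Remark 1, with any $p\ge d^{-o(1)}$ such that $p\log d\to0$. Up to the factor $(1-\delta)^{-2}$, the required memory budget $m\log q$ is $s\ell/p$ statistically and $s\ell/p^2$ computationally.

Finally, Theorem 2 does not cover an exact maximum, Gaussian noise of constant variance, or constant $p$ with large $\beta$. Remark 2 shows that a stronger hardness assumption removes the last restriction.

In the Gaussian setting the form of the quantizer plays no special role.

**Theorem 3 (General Quantizers).** *Let the $W_i$ be standard Gaussian matrices with a common number of rows, at most $d^{o(1)}$. Let $U_i=\rho W_ix+\sqrt{1-\rho^2}\,g_i$, with independent standard Gaussian $g_i$. Let $y_i$ be obtained from $U_i$ by a polynomial-time randomized map, applied independently for each $i$, whose output symbols all have probability at least $d^{-o(1)}$. Put $\Lambda=\mathbb E\|\mathbb E[U_1|y_1]\|^2$. Suppose that $\rho,\Lambda\ge d^{-o(1)}$ and*
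$$\rho^2\Big(\sqrt{\log d}+\max_y\|\mathrm{Cov}(U_1|y_1=y)\|\Big)\to0 .$$
*Let $m_*=2s\ell/(\rho^2\Lambda)$.*

*(a) If $m=\lceil(1+\epsilon)m_*\rceil$, selecting the $s$ largest coordinates of $\sum_iW_i^\top\mathbb E[U_i|y_i]$ gives $\|\hat x-x\|\to0$ in probability.*

*(b) If $m\le(1-\epsilon)m_*$ and Conjecture 1 holds, every polynomial-time decoder has $\langle\hat x,x\rangle\to0$ in probability.*

### 2.4 Elements of the Proofs

For $u\in\mathbb R^N$, $v\in\mathbb R^d$ and $\kappa\ge0$ with $\kappa\|v\|^2\le1$, let $\mathcal G(u,v,\kappa)$ be the law of the $N\times d$ Gaussian matrix with mean $uv^\top$ and independent rows of covariance $I-\kappa vv^\top$. Given the symbols, the sensing matrix has this form, exactly or approximately, with a hidden random $u$. Both lower bounds then follow from one proposition.

**Proposition 1.** *Let $u=(u_1,\dots,u_m)\in\mathbb R^N$ be independent of $x$ and consist of $m\le sd^{o(1)}$ independent blocks. Suppose each block has dimension and norm at most $d^{o(1)}$ and can be sampled in polynomial time. Put $V=\|\mathrm{Cov}(u)\|$ and suppose*
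$$\|\mathbb Eu\|^2\le2(1-\epsilon)s\ell,\qquad V\to0,\qquad \kappa\sqrt{\log d}\to0.$$
*Under Conjecture 1, every polynomial-time decoder given $W\sim\mathcal G(u,x,\kappa)$ has $\langle\hat x,x\rangle\to0$ in probability.*

The reduction uses the laws of the blocks only through their samplers, and its estimates are uniform in these laws. Hence it may itself draw the laws at random and disclose them to the decoder.

The main obstacle is the mean of $u$. It carries almost enough information to reveal $x$, so it cannot be extracted from a hard instance of planted clique. The reduction generates this information itself, from a private copy of $(u,x)$. It does so in a bounded number of rounds, modeled on approximate message passing [2], after which only a nearly centered spike remains to be generated.

The reduction then discards the private copy and draws many candidates from the posterior, which is a product measure. The unknown clique selects among these candidates. The selected pair is a fresh posterior sample, so it has the correct joint law with everything generated before.

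Several tools are borrowed. The conversion of one edge into a Gaussian entry is from [15, 5], and the padding that supplies a diagonal is from [6]. Multiplying by matrices of controlled norm and then whitening the noise is the Bernoulli rotation of [4], also used for recovery problems in [7]. Negative covariance spikes were obtained from clique assumptions in [4], by a different construction. The ingredients we add are the posterior resampling and the rounds that remove the means, which together preserve the leading constant.

## 3 Proofs of the Theorems

### 3.1 The Two Models

**Model (G).** Subtracting the average of the $e_{ij}$ over $j$ does not change $\tilde y_i$. The centered noise has the law of $(\langle c_j,e\rangle)_j$ with $e\sim\mathcal N(0,\sigma^2(1-1/q)I)$. Thus $\tilde y_i=\arg\max_j\langle c_j,U_i\rangle$, with $U_i$ as in Theorem 3.

By symmetry, $\mathbb E[U_i|\tilde y_i=j]=\lambda c_j$. A standard Gaussian conditioned on a convex set has covariance at most $I$, by the Brascamp–Lieb variance inequality. Therefore
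$$\mathbb E[U_i|y_i]=p\lambda c_{y_i},\qquad \rho^2\Lambda=p^2\beta^2,\qquad \rho^2\|\mathrm{Cov}(U_i|y_i)\|\le\rho^2+p\beta^2. \tag{1}$$

**Lemma 1.** *In model (S), given $x$, the data are within total variation distance $2m/d$ of the model*
$$W_i=\beta\chi_i\,c_{y_i}x^\top+G_i, \tag{2}$$
*where $y_i$ is uniform, $\chi_i$ is Bernoulli$(p)$, $G_i$ is standard Gaussian, and all are independent.*

*Proof.* In both models $W_i(I-xx^\top)$ is independent of everything else, and replaced symbols have the same law. It suffices to compare the laws of $(z,y_i)$, where $z=W_ix$, for a kept symbol. By Bayes' rule, $y_i$ has the same softmax law given $z$ in both models. The density ratio of the two laws of $z$ is
$$\mathcal L=\frac1q\sum_je^{\beta\langle c_j,z\rangle-\beta^2/2}.$$

Let $h=\sqrt{2\log q}$ and $\Delta=e^{-(h-\beta)^2/2}\le q^{-\delta^2}\le d^{-2}$. Let $\mathcal L'$ retain the terms with $\langle c_j,z\rangle\le h$. For standard Gaussian $z$ we have $\mathbb E(\mathcal L-\mathcal L')\le\Delta$.

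Each retained term is at most $\Delta$, so the diagonal terms contribute at most $\Delta$ to $\mathbb E\mathcal L'^2$. The other terms contribute at most $1$, because $\langle c_j,c_{j'}\rangle<0$. Hence $\mathbb E(\mathcal L'-1)^2\le3\Delta$, and $\frac12\mathbb E|\mathcal L-1|\le2/d$. ∎

Since $m=o(d)$, we replace (S) by (2) from now on.

For Remark 1, take $\beta=(1-\delta)h$ in (2). Except with probability $q^{-\delta^2}+q^{-2\delta}\le2d^{-2}$, a kept symbol has score at least $(1-2\delta)h$ and all other scores are at most $(1+\delta)h$. A union bound over $i$ gives the remark.

### 3.2 Proof of Theorem 1

Let $z=\tau x+g$, where $g$ is standard Gaussian and the scalar $\tau$ may depend on $g$. Let $S$ be the support of $x$, and put $\hat S(z)=\{j:z_j>\sqrt{(2+\epsilon)\ell}\}$. For fixed $\alpha>0$ and large $d$,
$$\mathbb P\big(|\hat S(z)\setminus S|\ge\alpha s\big)\le\binom d{\lceil\alpha s\rceil}e^{-(1+\epsilon/2)\ell\lceil\alpha s\rceil}\le e^{-\epsilon\alpha s\ell/4}. \tag{3}$$
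Suppose also that w.h.p.
$$\tau\ge\sqrt{(2+2\epsilon-o(1))s\ell}. \tag{4}$$
Then $\hat S(z)$ misses only $o(s)$ elements of $S$. So both $\hat S(z)$ and the set of the $s$ largest coordinates of $z$ differ from $S$ in $o(s)$ places w.h.p.

Since $W_i(I-xx^\top)$ is independent of $(W_ix,y_i)$, we can write $W_i^\top c_{y_i}=\tau_ix+g_i$. Here the $g_i$ are i.i.d. standard Gaussian, and $\tau_i$ is $\langle c_{y_i},W_ix\rangle$ minus an independent standard normal variable. The $g_i$ are independent of the set $M^*$ of kept symbols. Given $M^*$, the $\tau_i$ are independent with second moment $O(\log d)$, and they have mean $\beta$ on $M^*$ and mean $0$ elsewhere.

For nonempty $M\subset[m]$, put $z_M=|M|^{-1/2}\sum_{i\in M}W_i^\top c_{y_i}$.

*(a)* The vector $z_{[m]}$ has $\tau=\sqrt m\,p\beta+O_{\mathbb P}(\sqrt{\log d})$, which satisfies (4).

*(b)* Choose $M$ with $|M|\le2pm$ to maximize $|\hat S(z_M)|$, and return the normalized indicator of $\hat S(z_M)$. The number of such $M$ is $\exp(O(pm\log(e/p)))=e^{o(s\ell)}$. By (3), w.h.p. all of them have $|\hat S(z_M)\setminus S|=o(s)$. W.h.p. $M^*$ is among them, and $z_{M^*}$ satisfies (4). Hence the maximizer recovers $S$ up to $o(s)$ errors.

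For the converse, recovery with vanishing error requires mutual information at least $(1-o(1))s\ell$ between $x$ and the data, by Fano's inequality. In (2), this information is at most $mp\beta^2/2$, by convexity of relative entropy. In (G), writing $\mathcal I$ for mutual information, it is at most
$$mp\,\mathcal I(W_1x;\tilde y_1)\le mp\rho^2\,\mathcal I(U_1;\tilde y_1)\le mp\rho^2\log q=(1+o(1))mp\beta^2/2 .$$
The first inequality is the Gaussian strong data processing inequality [11]. In both models the bound is at most $(1-\epsilon+o(1))s\ell$. ∎

### 3.3 Proofs of Theorems 2 and 3

In Theorem 3, stack the $W_i$ into a matrix $W$ and put $u=\rho(U_1,\dots,U_m)$. The pair $(u,y)$ is independent of $x$. By Gaussian conditioning, $W\sim\mathcal G(u,x,\rho^2)$ given $(x,u,y)$.

Given $y$, the blocks of $u$ are independent and can be sampled by rejection, and their covariance has norm $o(1)$. Put $a=\mathbb E[u|y]$. Then $\|a\|^2$ is a sum of i.i.d. terms bounded by $d^{o(1)}$, with total mean $m\rho^2\Lambda=O(s\ell)$. By Chebyshev's inequality, $\|a\|^2=m\rho^2\Lambda+o(s\ell)$ w.h.p.

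For (a), $W^\top a/\|a\|$ has the form $(\|a\|+O_{\mathbb P}(1))x+g$, so (4) holds.

For (b), condition each coordinate of each $U_i$ to be at most $\log d$ in absolute value. This changes the law, the mean and the covariance by less than any power of $1/d$. Proposition 1 now applies, with $\epsilon/2$ in place of $\epsilon$ and with the reduction drawing $y$. This proves Theorem 3.

Theorem 2 for (G) follows from Theorem 3 and (1).

For (S), apply Proposition 1 with $u_i=\beta\chi_i$ and $\kappa=0$. Then $V\le p\beta^2$ and $\|\mathbb Eu\|^2=mp^2\beta^2$. From the rows $\xi_i^\top$ of a sample of $\mathcal G(u,x,0)$, one obtains (2) by drawing fresh $y_i$ and $G_i$ and setting $W_i=c_{y_i}\xi_i^\top+(I-c_{y_i}c_{y_i}^\top)G_i$. ∎

## 4 The Reduction

This section proves Proposition 1. Constants $C$ may depend on $\theta$ and $\epsilon$. The matrices $G,G_0,G_1,\dots$ are independent and standard Gaussian. Note that $N\le sd^{o(1)}\le d$.

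Let $L=\lfloor d/s\rfloor$, and cut the first $sL$ coordinates into $s$ *segments* of length $L$. We draw $x$ by placing one entry $1/\sqrt s$ uniformly in each segment, independently. A random permutation of the columns turns this prior into the uniform law on $K$, so it is enough to treat this prior.

### 4.1 Removing the Means

Put $\zeta=\epsilon/4$.

**Lemma 2 (Splitting).** *Fix $u,a\in\mathbb R^N$ and $v\in\mathbb R^d$ with $\|v\|\le2$, and suppose $\kappa'=2\kappa/\zeta\le1/8$. Let $A=av^\top+\sqrt{1-2\zeta}\,G$, and let $b$ be any function of $A$ with $\|b\|\le2$. For an independent $g\sim\mathcal N(0,I_N)$, put*
$$u^\pm=(u-a\pm\sqrt\kappa\,g)/\sqrt\zeta .$$
*Given these, draw $B\sim\mathcal G(u^-,b,\kappa')$ and $W'\sim\mathcal G(u^+,v-b,\kappa')$ independently. Then*
$$A+\sqrt\zeta\,(B+W')\sim\mathcal G(u,v,\kappa).$$

*Proof.* Given $A$, the matrix $\sqrt\zeta(B+W')$ is Gaussian with mean $(u-a)v^\top$. Its rows are independent, with covariance
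$$2\zeta I-2\kappa bb^\top-2\kappa(v-b)(v-b)^\top+\kappa(v-2b)(v-2b)^\top=2\zeta I-\kappa vv^\top .$$
This law does not depend on $A$. Adding $A$ gives the claim. ∎

We apply the lemma for a constant number $T$ of rounds, recording a *transcript*. "Posterior" always means conditional on the transcript so far. Start from $u^{(0)}=u$ and $\bar x_0=0$, and put $\kappa_t=(2/\zeta)^t\kappa$. Round $t$ has three steps.

1. Record $a_t$, the average of $d^3$ independent posterior samples of $u^{(t-1)}$.
2. Record $A_t=a_t(x-\bar x_{t-1})^\top+\sqrt{1-2\zeta}\,G$, with fresh $G$. If $t=1$, also record the true position in every segment where some position now has posterior probability above $d^{-\eta}$; the constant $\eta$ is chosen below. Let $\bar x_t$ be the posterior mean of $x$, and put $b_t=\bar x_t-\bar x_{t-1}$.
3. Draw a hidden $g^{(t)}\sim\mathcal N(0,I_N)$. Form $u^\pm$ from $u^{(t-1)},a_t,\kappa_{t-1},g^{(t)}$ as in Lemma 2. Record $B_t\sim\mathcal G(u^-,b_t,\kappa_t)$, and set $u^{(t)}=u^+$.

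Suppose we can then draw
$$W^{(T)}\sim\mathcal G(u^{(T)},x-\bar x_T,\kappa_T). \tag{5}$$
Define $W^{(t-1)}=A_t+\sqrt\zeta(B_t+W^{(t)})$. By Lemma 2 and backward induction, $W^{(0)}\sim\mathcal G(u,x,\kappa)$ given $(u,x)$. This is true whatever rules are used to choose $a_t$ and $\bar x_t$ from the transcript, provided $\|\bar x_t\|\le1$.

We may therefore condition all coordinates of the $g^{(t)}$ to be at most $\log d$ in absolute value, and define posteriors accordingly. This costs $o(1)$ in total variation. All blocks of $u^{(t)}$ and $u^\pm$ then have norm at most $d^{o(1)}$.

**Lemma 3.** *There is $\eta\in(0,\theta)$, depending only on $\theta$ and $\epsilon$, such that for $T=\lceil2/\eta\rceil$ the following hold w.h.p. The transcript can be generated in polynomial time. Under the final posterior, the segments of $x$ and the blocks of $u^{(T)}$ are all independent and can be sampled in polynomial time. Moreover, with moments taken under this posterior,*
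$$\|\bar x_T\|=o(1),\qquad\|\mathrm{Cov}(x)\|\le\frac{2d^{-\eta}}s,\qquad\|\mathbb E\,u^{(T)}u^{(T)\top}\|\le C(V+\kappa)+d^{-1/2}. \tag{6}$$

*Proof.* Given the past, observing $A_t$ is equivalent to observing
$$z=\sqrt{\gamma_t}\,x+\mathcal N(0,I_d),\qquad\gamma_t=\|a_t\|^2/(1-2\zeta).$$
Observing $B_t$ is equivalent to observing
$$z'=\sqrt{\gamma_t'}\,u^-+\mathcal N(0,I_N),\qquad\gamma'_t=\frac{\|b_t\|^2}{1-\kappa_t\|b_t\|^2}\le2\|b_t\|^2 .$$
The first likelihood factors over segments. The second factors over the blocks $(u_i,g_i^{(1)},\dots,g_i^{(T)})$. Step 1 carries no information about the hidden variables. Hence the posterior is always a product measure. By Chebyshev's inequality, w.h.p. each $a_t$ is within $d^{-1/2}$ of the posterior mean that it estimates.

*The first observation.* This is the only place where the constant $2$ is used. Put $r=1-\epsilon/2$. Since $1-\epsilon<r^2$, w.h.p. $\gamma_1/s\le2r\log L$.

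Consider one segment, with true position $J$ and posterior weights $\pi_j\propto\exp(\sqrt{\gamma_1/s}\,z_j)$. Fix $r'\in(r,1)$ and let $h=\sqrt{2r'\log L}$. Then
$$\mathbb P(z_J>h)\le L^{-(\sqrt{r'}-\sqrt r)^2}.$$
If $z_J\le h$, then $\pi_J\le1/(1+X)$, where $X$ counts the other positions with $z_j>h$. The variable $X$ is binomial with mean $L^{1-r'-o(1)}$, so $\mathbb E[1/(1+X)]\le L^{r'-1+o(1)}$. Thus, for a small enough $\eta\in(0,\theta)$,
$$\mathbb E\sum_j\pi_j^2=\mathbb E\pi_J\le d^{-4\eta}.$$

It follows that a segment is revealed with probability at most $d^{-2\eta}$. So $\mathbb E\|b_1\|^2\le2d^{-2\eta}$, and $\|b_1\|^2\le d^{-\eta}$ w.h.p. In every unrevealed segment, all weights are at most $d^{-\eta}$.

*The later observations.* We use the following fact. If a log-likelihood is bounded in absolute value by $\Delta=o(1)$, conditioning multiplies the density by $1+O(\Delta)$.

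We show by induction that, w.h.p.,
$$\|b_t\|^2\le d^{-t\eta+o(1)}+\frac1{sd}, \tag{7}$$
and that each later observation changes the density of every segment and every block by a factor $1+o(1)$.

Assume (7) for $t$. W.h.p. every block of $z'$ has norm at most $d^{o(1)}$. The log-likelihood of each block is then at most $\|b_t\|d^{o(1)}$ in absolute value. So $B_t$ moves the posterior mean of each block of $u^{(t)}$ by at most $\|b_t\|d^{o(1)}$. Before $B_t$, the posterior mean of $u^{(t)}$ had norm $O(d^{-1/2})$. After $B_t$, its squared norm is at most
$$sd^{-t\eta+o(1)}+d^{-1+o(1)}. \tag{8}$$
The same bound holds for $\gamma_{t+1}$.

In round $t+1$, w.h.p. all $|z_j|\le\log d$. Up to an additive constant, the log-likelihood of each position is then bounded by $\Delta=\sqrt{\gamma_{t+1}/s}\,\log d=o(1)$. In an unrevealed segment, the weight vector moves by a squared distance at most $C\Delta^2\sum_j\pi_j^2\le C\Delta^2d^{-\eta}$. Revealed segments do not move. Therefore
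$$\|b_{t+1}\|^2\le d^{-\eta+o(1)}\gamma_{t+1}/s,$$
which gives (7) for $t+1$.

*Conclusion.* The first bound in (6) follows from (7). The second holds because all final weights in unrevealed segments are at most $2d^{-\eta}$.

Each block has posterior density at most $2$ relative to its prior, so the variance of any function of the block at most doubles. Given the transcript, $u^{(T)}$ is a constant plus a linear combination of $u$ and the $\sqrt\kappa\,g^{(t)}$, with bounded coefficients. Together with (8) at $t=T$, this gives the third bound.

Finally, the segment posteriors are explicit, and the block posteriors are sampled by rejection from their priors. ∎

### 4.2 From a Graph to Gaussian Matrices

Set
$$k=\lceil\sqrt s\,d^{\eta/4}\rceil,\qquad\nu=\lceil d^{\eta/4}\rceil .$$
Choose $\omega\to\infty$ with $\omega\le\log d$, slowly enough that
$$\omega\,(V+\kappa+\kappa^2\log d)\to0. \tag{9}$$
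Let $n\sim\omega k$ be a multiple of $\nu$. The input is a graph with $2k+1$ parts of size $n$, to which Conjecture 1 applies. We write adjacencies as signs $\pm1$.

The next lemma turns signs into Gaussian variables. Its second case avoids the logarithmic loss of the first.

**Lemma 4.** *Let $(f,\mu)$ be either $(1,\,1/(10\sqrt{\log d}))$ or $(\nu,\,\mu_0/\sqrt\nu)$, where $\mu_0>0$ is a small absolute constant. There is an efficient randomized map from $f$ signs to $\mathbb R$ with two properties. Independent fair signs are mapped to $\mathcal N(0,1)$. If one sign is instead fixed to $+1$, the output is within $d^{-10}$ of $\mathcal N(\mu,1)$ in total variation.*

*Proof.* Let $Z$ be the sum of the signs divided by $\sqrt f$, and let $P$ be its law for fair signs. With one sign fixed, its law is $(1+z/\sqrt f)P(dz)$. Let $\phi$ be the standard normal density, and put
$$\psi(y)=\sqrt f\,(e^{\mu y-\mu^2/2}-1)\,\mathbf 1\{|y-\mu/2|\le5\sqrt{\log d}\}.$$
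Then $\int\phi\psi=0$, because $\phi\psi$ is odd about $\mu/2$.

It suffices to couple $Z\sim P$ and $Y\sim\mathcal N(0,1)$ so that $\mathbb E[Z|Y]=\psi(Y)$, and to output a sample of $Y$ given $Z$. Indeed, with one sign fixed the output then has density $\phi(1+\psi/\sqrt f)$. This equals $\phi(y-\mu)$ on the window above, which gives the stated error.

For $f=1$ we have $|\psi|\le1$, and we use the joint law $\phi(y)(1+z\psi(y))\,dy\,P(dz)$.

For $f=\nu$ we have $|\psi(y)|\le2\mu_0(|y|+1)$. Where $\psi(y)\ne0$, put
$$E_y=\{z:\ z\,\mathrm{sign}\,\psi(y)\ge(|y|+1)/4\},\qquad\alpha(y)=\frac{\psi(y)}{\mathbb E[Z|Z\in E_y]}\in[0,8\mu_0],$$
and $Q(y,z)=\alpha(y)\mathbf 1_{E_y}(z)/P(E_y)$. Elsewhere put $\alpha=Q=0$.

The de Moivre–Laplace tail estimate, valid for deviations $o(\nu^{1/6})$, gives $P(E_y)\ge e^{-y^2/8}/C_0$ with $C_0$ absolute. Hence $R(z)=\int\phi(y)Q(y,z)\,dy\le1/2$ if $\mu_0$ is small. Use the joint law
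$$\phi(y)\left[Q(y,z)+(1-\alpha(y))\,\frac{1-R(z)}{1-\mathbb ER(Z)}\right]dy\,P(dz).$$
It has the required marginals, since $\mathbb ER(Z)=\int\phi\alpha$. It has the required conditional mean, since $\mathbb E[ZR(Z)]=\int\phi\psi=0$. ∎

We next supply a diagonal, by enlarging each of the first $k$ parts to $4n$ vertices. In each such part, choose a uniformly random subset $D$ whose size is $1+\mathrm{Bin}(4n-1,1/2)$. W.h.p. all these subsets have size at least $n$. Place the original vertices at uniformly random positions in $D$. Put a loop at every vertex of $D$, and give the new vertices independent fair edges.

Under $H_1$, the clique vertex is uniform in $D$. Equivalently, it is uniform in the enlarged part and carries a loop, and all other loops are independent and fair. Let $w\in\{0,1\}^{4kn}$ indicate the clique vertices in these parts.

Split each of the next $k$ parts into $n/\nu$ classes of size $\nu$. Let $w'\in\{0,1\}^{kn/\nu}$ indicate the classes that contain a clique vertex. The last part is held out.

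Apply the first case of Lemma 4 to the edges and loops among the enlarged parts. An output $Y_0$ yields two independent entries $(Y_0\pm g)/\sqrt2$, where $g$ is a fresh standard normal variable. Use both entries for an edge and one for a loop. Apply the second case to the $\nu$ signs between each class and each vertex of the enlarged parts.

Under $H_1$, up to $o(1)$ in total variation, we obtain
$$Y=\mu_1\,ww^\top+G_1,\qquad Y'=\mu_2\,w'w^\top+G_2,\qquad\mu_1^{-2}\le C\log d,\quad\mu_2^{-2}\le C\nu. \tag{10}$$

### 4.3 Planting the Centered Spike

Generate the transcript of Section 4.1 from a private copy of the hidden variables, and discard that copy.

Divide the segments into $k$ groups of size at most $2s/k$; this is possible since $k\le s$. Build a $d\times4kn$ matrix $H$ with one column for each vertex of the enlarged parts. For a vertex of part $j$, the column is an independent posterior sample of $x-\bar x_T$, restricted to group $j$.

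Likewise, divide the blocks into $k$ groups of size at most $\lceil m/k\rceil$. Build an $N\times(kn/\nu)$ matrix $F$ with one column for each class. For a class of the $j$th of these parts, the column is an independent posterior sample of $u^{(T)}$, restricted to group $j$.

Under $H_1$, define
$$v=Hw,\qquad x=\bar x_T+v,\qquad u^{(T)}=Fw'.$$
The vectors $w$ and $w'$ select one column per group, and they are independent of the transcript, $H$ and $F$. Since the posterior is a product measure, *the transcript and this pair $(x,u^{(T)})$ have exactly the joint law of Section 4.1*. It remains to produce (5).

**Lemma 5.** *Let $G_0$ be a fresh $N\times d$ standard Gaussian matrix. W.h.p.,*
$$\|H\|^2\le\frac Ck,\qquad\|G_0H\|^2\le Cn,\qquad\|F\|^2\le\frac{Cn}\nu\,(V+\kappa+d^{-1/2})+\frac{sd^{o(1)}}k .$$

*Proof.* We use the matrix Chernoff inequality [19] in the following form. Let $X_i$ be independent positive semidefinite matrices of order at most $d$, with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i\|\le\mu$. Then, for $\tau\ge\mu$,
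$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge\tau\Big)\le d\,(e\mu/\tau)^{\tau/R}.$$
Condition on a transcript satisfying (6), and apply the inequality to the outer products of the columns.

For $H$, we can take $R=4/k$ and $\mu=8nd^{-\eta}/s=d^{-\eta/2+o(1)}/k$. The choice $\tau=4R/\eta$ gives failure probability $d^{-1+o(1)}$.

For $F$, we can take $R=sd^{o(1)}/k$ and $\mu=C(n/\nu)(V+\kappa+d^{-1/2})$. The choice $\tau=\max(e^2\mu,\,2R\log d)$ gives failure probability at most $1/d$.

Finally, Gordon's inequality [14] gives $\mathbb E[\|G_0H\|\mid H]\le\sqrt N\|H\|+\|H\|_{\rm F}$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Here $\|H\|_{\rm F}^2\le16n$ and $N\|H\|^2=o(k)$. Since $\|G_0H\|$ is $\|H\|$-Lipschitz in $G_0$, Gaussian concentration completes the proof. ∎

Since $\kappa_T=o(1)$, we can choose $\tilde\kappa\in[0,2\kappa_T]$ with
$$\tilde\kappa-\tfrac12\tilde\kappa^2(1-\|\bar x_T\|^2)=\kappa_T.$$
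Compute
$$\frac{G_0}{\sqrt2}+\frac{FY'H^\top}{\mu_2}-\frac{\tilde\kappa\,G_0HYH^\top}{\sqrt2\,\mu_1}.$$
By (10), this equals
$$u^{(T)}v^\top+\tfrac1{\sqrt2}G_0(I-\tilde\kappa vv^\top)+E,\qquad E=\frac{FG_2H^\top}{\mu_2}-\frac{\tilde\kappa\,G_0HG_1H^\top}{\sqrt2\,\mu_1}.$$

Given the transcript and $(F,H,G_0,w,w')$, the entries of $E$ form a centered Gaussian vector. Its covariance $\Sigma$ does not depend on $(w,w')$, so the reduction can compute it. By Lemma 5, (9) and (10), w.h.p.
$$\|\Sigma\|\le\|H\|^2\Big(\frac{\|F\|^2}{\mu_2^2}+\frac{\tilde\kappa^2\|G_0H\|^2}{\mu_1^2}\Big)\le C\omega\,(V+\kappa+d^{-1/2}+\kappa^2\log d)+\frac{\nu sd^{o(1)}}{k^2}=o(1).$$

Add independent Gaussian noise with covariance $\frac12I-\Sigma$. The result is
$$W^{(T)}=u^{(T)}v^\top+\tfrac1{\sqrt2}G_0(I-\tilde\kappa vv^\top)+\tfrac1{\sqrt2}G_3 .$$
Given the transcript and $(u^{(T)},v)$, this matrix has mean $u^{(T)}v^\top$ and independent Gaussian rows. Their covariance is
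$$I-\big(\tilde\kappa-\tfrac12\tilde\kappa^2\|v\|^2\big)vv^\top=I-\big(\kappa_T+\tilde\kappa^2\langle\bar x_T,v\rangle\big)vv^\top,$$
where we used $\|\bar x_T+v\|=1$.

By Pinsker's inequality, the total variation distance from (5) is at most $C\sqrt N\,|\langle\bar x_T,v\rangle|$. By (6), the posterior mean of this bound is at most $C\sqrt{Nd^{-\eta}/s}=o(1)$.

We now run the recursion after (5) to obtain $W^{(0)}$. We have shown that, under $H_1$, the pair $(x,W^{(0)})$ is within $o(1)$ in total variation of the pair $(x,W)$ with $W\sim\mathcal G(u,x,\kappa)$.

### 4.4 The Test

Suppose that, for some fixed $\alpha>0$ and infinitely many $d$, a polynomial-time decoder achieves $|\langle\hat x,x\rangle|\ge\alpha$ with probability at least $\alpha$. Run it on $W^{(0)}$ with randomly permuted columns, and undo the permutation in its output. Reject if any step fails or exceeds its time bound.

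Put $\xi=H^\top\hat x$. Let $r_1,\dots,r_n$ be the sign vectors joining the held-out vertices to the enlarged parts. Accept if
$$\max_j|\langle r_j,\xi\rangle|>\|\xi\|\log d .$$

Under $H_0$, the $r_j$ consist of fair signs independent of $\xi$. By Hoeffding's inequality, the test accepts with probability at most $2ne^{-(\log d)^2/2}=o(1)$.

Under $H_1$, with probability at least $\alpha-o(1)$,
$$|\langle w,\xi\rangle|=|\langle x-\bar x_T,\hat x\rangle|\ge\alpha/2\qquad\text{and}\qquad\|\xi\|\log d\le\frac{C\log d}{\sqrt k}=o(1).$$
The vector $r_j$ of the held-out clique vertex equals $+1$ on the support of $w$. Given the clique, its other entries are fair signs independent of $\xi$. So w.h.p. $\langle r_j,\xi\rangle$ is within $\|\xi\|\log d$ of $\langle w,\xi\rangle$.

The test therefore accepts with probability at least $\alpha-o(1)$ under $H_1$. This contradicts Conjecture 1 and proves Proposition 1. ∎

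**Remark 2 (Constant $p$).** The hypothesis $V\to0$ was used only to bound $\|H\|^2\|F\|^2/\mu_2^2$. Suppose one assumes hardness also when the second group of $k$ parts is replaced by $k'=\lceil kd^{-\eta/16}\rceil$ parts of size about $\omega k'$. The same computation then bounds this quantity by
$$C\omega\,\frac{k'}{k}\,(V+1)+\frac{\nu sd^{o(1)}}{kk'}=o(1)$$
for every $V\le d^{o(1)}$. Under this stronger, unbalanced assumption, Theorem 2 holds without the condition $p\beta^2\to0$.
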